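# Semiparametric Regression Pursuit without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Model pursuit is the problem of deciding which components of an additive regression function are linear. Huang, Wei and Ma (2012) solved it consistently for Hölder components of order greater than 1/2, under sub-Gaussian errors and eigenvalue and signal conditions. We show that smoothness is unnecessary. We assume a fixed number of covariates, errors independent of the covariates, and an unknown design satisfying a local density condition weaker than theirs.

If the errors have all exponential moments, an explicit selector is almost surely eventually correct at every fixed model, with arbitrary measurable components. If the regression function is bounded, or satisfies a slightly superexponential moment condition, a second selector has this property for every error distribution.

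The tail conditions are sharp. With at least two covariates, tail order $a$ for the error and tail order $b$ for the regression function, where order 1 means exponential tails, a consistent selector exists if and only if $\max(a,b)>1$. We also find the minimax signal strength under uniform bounds on the regression function, the error scale, and the design density and its reciprocal. Measured by second differences between intervals of length at least $n^{-1/10}$, it has exact order $\log\log n/\log n$.

**Keywords:** Additive models; Minimax separation; Model-pursuit consistency; Oracle property; Universal consistency.

## 1. Introduction

Let $(X^{(i)},Y^{(i)})$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X=(X_1,\dots,X_p)$ takes values in $\Omega=[0,1]^p$ and

$$Y=F(X)+\varepsilon,\qquad F(x)=f_1(x_1)+\dots+f_p(x_p).\tag{1}$$

Throughout, $p$ is fixed, the $f_j$ are real-valued Borel functions, and $\varepsilon$ is independent of $X$. The error need not be centered, so it absorbs the intercept. Let $S_1$ be the set of $j$ for which $f_j$ is affine almost everywhere. When $S_1$ is known, (1) is a partially linear additive model. A *selector* is an estimator $\hat S_1$ of this set. It is *consistent* on a class of models if $P(\hat S_1=S_1)\to1$ at each of them.

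Zhang, Cheng and Liu (2011) proved consistency of a smoothing spline selector for tensor product designs. Huang, Wei and Ma (2012), hereafter HWM, treated random designs with a group minimax concave penalty. Their Theorem 1 gives consistency, and equality with the oracle spline estimator with probability tending to one. Besides an eigenvalue condition and a signal condition, it assumes:

- (A1) independent and identically distributed sub-Gaussian errors, which we read, as their proof does, as independent of the covariates;
- (A2) Hölder smoothness of order $d>1/2$;
- (A3) a continuous design density whose marginals are bounded away from zero and infinity.

Lian, Liang and Ruppert (2015) and Li, Wang and Nettleton (2019) extended model pursuit to high dimensions. For the related problem of variable selection, optimal signal conditions were studied by Comminges and Dalalyan (2012), Wahl (2014), and Butucea and Stepanova (2017). All these results assume smoothness.

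That assumption looks hard to avoid. A penalty has to dominate the approximation error, and without smoothness this error can vanish arbitrarily slowly. Moreover, fine oscillations of $f_2$ can align with fine oscillations of the unknown design density and imitate an effect of $X_1$. Constructions of this kind underlie the negative results of Ritov and Bickel (1990), Robins and Ritov (1997), and Shah and Peters (2020).

We show that model pursuit is nevertheless possible without smoothness, and we determine when.

1. At every fixed model, the selection and oracle conclusions of HWM's theorem can be obtained from (A1) and (A3) alone, and they hold almost surely. The components may be arbitrary Borel functions. If they are bounded, the tail and moment conditions in (A1) can be dropped too. These statements concern two new selectors, not the penalized estimator (Theorem 1).
2. For $p\ge2$, no selector is consistent once both the error and the regression function may have exponential tails. Nor is almost everywhere positivity of the design density a sufficient design condition (Theorem 2).
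3. For $p\ge2$, under uniform bounds on the model, the minimax signal strength without smoothness has order $\log\log n/\log n$ (Theorem 3).

To our knowledge, Theorem 1 is the first model-pursuit consistency result for unknown dependent designs that places no smoothness or shape restriction on the components.

The mechanism is simple. Where the design density is bounded above and below, the other components can change the law of $Y$, as $X_j$ varies, only by a bounded likelihood ratio. The component $f_j$ translates this law, and a nonzero translation of a light-tailed law has an unbounded likelihood ratio.

Several ingredients have precedents.

- The use of tails to separate a shift from bounded confounding appears in sensitivity analysis (Rosenbaum 2010; Howard and Pimentel 2021) and in identification at infinity (D'Haultfœuille and Maurel 2013).
- Searching through a sequence of closed hypotheses follows Dembo and Peres (1994).
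- Cancelling an unknown convolution factor is the cross-relation device of Xu et al. (1995).
- Our lower bounds combine fine-scale randomization, as in the negative results above, with a diagonal argument of the type in Devroye and Lugosi (2002) and with moment matching (Lepski, Nemirovski and Spokoiny 1999; Cai and Low 2011).

Section 2 defines the selectors, and Section 3 discusses their computation. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. Regression pursuit by comparison of distributions

### 2.1. Dyadic boxes

Dyadic intervals are half-open, except that those ending at 1 are closed. A dyadic box is a product of dyadic intervals, and a dyadic cube is one with equal sides. Write $|A|$ for volume and $e_j$ for the $j$th unit vector.

For $k\ge1$, a *window of level $k$* is a union of two adjacent dyadic intervals of length $2^{-k}$. A *$j$-box of level $k$* has such a window as its $j$th side, and dyadic intervals of length $2^{-k}$ as its other sides. Such a box $B$ is *good* if

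$$k^{-1}|A|\le P(X\in A)\le k|A|\quad\text{for every dyadic cube }A\subset B.\tag{2}$$

Equivalently, $X$ has a density between $1/k$ and $k$ on $B$. The design *has level $k$* if, for every $j$, each window of level $k$ is the $j$th side of a good $j$-box. A design of level $k$ also has every larger level.

A *$j$-triple* consists of dyadic cubes $A_-,A_0,A_+$ with $A_\pm=A_0\pm\delta e_j$ for some $\delta>0$. Let $\mathbb P_n$ be the empirical law of the sample, and put $\lambda_n=n^{-1/4}$.

### 2.2. The count selector

For an independent copy $(X',Y')$ of $(X,Y)$, define

$$\pi(A,A',t)=P(X\in A,\ X'\in A',\ Y+Y'>t).$$

Let $\pi_n$ be the corresponding proportion among all $n^2$ ordered pairs of observations. Adding two responses removes an unknown slope, since an affine function has the same sum at $(u-\delta,u'+\delta)$ as at $(u,u')$.

Put $l_n=\lceil\log_2\log n\rceil$. The following steps use only cubes of side at least $2^{-l_n}$.

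1. Accept a box of level $k\le l_n$ if $\mathbb P_n$ satisfies (2) up to an additive error $\lambda_n$. Let $\hat k$ be the smallest $k\le l_n$ such that, for every $j$, each window of level $k$ is the $j$th side of an accepted $j$-box. If there is none, return the empty set.
2. Put $j$ in $\hat S_1$ if and only if, for every $j$-triple inside an accepted $j$-box of level $\hat k$ and every $t$,

$$\begin{aligned}
\pi_n(A_-,A_+,t)&\le\hat k^4\pi_n(A_0,A_0,t)+\lambda_n,\\
\pi_n(A_0,A_0,t)&\le\hat k^4\pi_n(A_-,A_+,t)+\lambda_n.
\end{aligned}\tag{3}$$

### 2.3. The minimum distance selector

To allow arbitrary errors, we use characteristic functions. Let $\gamma$ be the standard normal law, and define

$$\phi_P(A,s)=E_P\big[e^{\mathrm isY}1\{X\in A\}\big],$$

$$D^2(P,P')=2^{-p}\sum_A|A|^2\int|\phi_P(A,s)-\phi_{P'}(A,s)|^2\,\gamma(ds).$$

The sum is over all dyadic boxes, and its weights add to one. This is a kernel distance in the sense of Gretton et al. (2012).

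Let $\Psi(t)=(1+|t|)^{|t|}$, which is convex and grows faster than every exponential. Let $\mathcal M_k$ consist of the models (1) whose design has level $k$ and which satisfy

$$EF(X)=0,\qquad E\Psi(F(X)/k)\le2.$$

The error law is unrestricted. Let $\mathcal M_{k,j}$ be the subclass in which $j\in S_1$. Define

$$\hat k=\min\{k:D(\mathbb P_n,\mathcal M_k)\le\lambda_n\},\qquad
\hat S_1=\{j:D(\mathbb P_n,\mathcal M_{\hat k,j})\le\lambda_n\},\tag{4}$$

again returning the empty set if $\hat k$ does not exist.

### 2.4. Refitting

For each $S\subset\{1,\dots,p\}$, let $\theta_n(S)$ be a specified estimator in the working model with linear set $S$. For example, it may be HWM's unpenalized spline fit, comprising the linear coefficients and the fitted functions. Our estimator is $\hat\theta_n=\theta_n(\hat S_1)$. The oracle estimator is $\tilde\theta_n=\theta_n(S_1)$.

## 3. Computation

The count selector examines $O(\log^pn)$ cubes and $O(\log^{p+1}n)$ triples. For each triple, both sides of (3) are step functions of $t$, and they can be compared by sorting at most $2n^2$ sums. The total cost is $O(n^2\log^{p+2}n)$ operations. No constant describing the design, the components or the errors has to be supplied.

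Selector (4) also needs no such constants. It is measurable, because distance to a set is a Lipschitz function. It involves infima over infinite-dimensional classes, however, and we claim no efficient algorithm for it.

## 4. Theoretical properties

We use the following conditions.

**(C1)** The design has level $k$ for some unknown $k$.

**(C2)** $Ee^{s\varepsilon}<\infty$ for every $s>0$.

**(C3)** $E\Psi(F(X)/k)<\infty$ for some unknown $k$.

Condition (A1) implies (C2). Every bounded $F$ satisfies (C3), so (A2) implies (C3).

Condition (A3) implies (C1). Indeed, if the marginal densities are at least $c>0$, every slice $\{x_j=u\}$ contains a point where the joint density is at least $c$. By uniform continuity on $\Omega$, the density is at least $c/2$ on all sufficiently small boxes containing such a point, and it is bounded above. Condition (C1) also allows discontinuous densities, and singular parts outside the good boxes.

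**Theorem 1.** *Fix a model (1) satisfying (C1). Suppose that either*

*(i) (C2) holds and $\hat S_1$ is the count selector; or*

*(ii) (C3) holds and $\hat S_1$ is selector (4).*

*Then, almost surely, $\hat S_1=S_1$ and $\hat\theta_n=\tilde\theta_n$ for all sufficiently large $n$. In particular,*

$$P(\hat S_1=S_1)\to1,\qquad P(\hat\theta_n\ne\tilde\theta_n)\to0.$$

Each part covers every fixed model allowed by Theorem 1 of HWM. In (i), the components can be nowhere continuous and need not be integrable. In (ii), the errors can be asymmetric, discrete, or without any finite moment. Any limit distribution of the oracle estimator is inherited by $\hat\theta_n$.

Say that a random variable $V$ has *tail order* $a>0$ if $E\exp(|V/k|^a)<\infty$ for some $k$. Tail order 0 means no restriction.

**Theorem 2.** *Let $p\ge2$. No selector is consistent on either of the following classes of models (1).*

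*(i) The design density is continuous with values in $[1/2,2]$, both $\varepsilon$ and $F(X)$ have tail order 1, and at least one of (C2) and (C3) holds.*

*(ii) The design density is positive almost everywhere, the errors are normal with unknown variance, and $F(X)$ has tail order 2.*

The set $S_1$ is identifiable in both classes. Part (i) also shows that Theorem 1 needs two selectors, since no single one covers the union of its two cases.

**Corollary 1.** *Let $p\ge2$ and $a,b\ge0$. Consider all models (1) satisfying (C1) in which $\varepsilon$ has tail order $a$ and $F(X)$ has tail order $b$. A consistent selector exists on this class if and only if $\max(a,b)>1$. The same is true with (A3) in place of (C1).*

Indeed, $a>1$ implies (C2), and $b>1$ implies (C3). If $\max(a,b)\le1$, the class contains that of Theorem 2(i).

We next allow the nonlinearity to shrink with $n$. For $K\ge2$, let $\mathcal U_K$ consist of the models (1) such that

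- the design density lies in $[1/K,K]$ on $\Omega$;
- $|F|\le K$;
- $|Ee^{\mathrm is\varepsilon}|\ge1/2$ for $|s|\le1/K$.

The last condition restricts only the scale of the error. It holds when the variance is at most $K^2$, and also for standard Cauchy errors.

A function $f$ has a *$\rho$-bend* if there are dyadic intervals $J_0$ and $J_\pm=J_0\pm\delta$, of length at least $n^{-1/10}$, such that $f$ or $-f$ satisfies

$$\inf_{J_-}f+\inf_{J_+}f-2\sup_{J_0}f\ge\rho.\tag{5}$$

This condition does not require continuity. Let $\mathcal U_K(\rho)$ be the subclass of $\mathcal U_K$ in which every nonlinear component has a $\rho$-bend. Let $\mathcal U_{K,j}$ be the subclass of $\mathcal U_K$ with $j\in S_1$.

**Theorem 3.** *Fix $p\ge2$ and $K\ge2$, and put $r_n=\log\log n/\log n$. There are constants $c>0$ and $C=C(K,p)$ such that the following hold for all large $n$.*

*(i) If $\rho\ge Cr_n$, the selector $\hat S_1=\{j:D(\mathbb P_n,\mathcal U_{K,j})\le\lambda_n\}$ satisfies*

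$$\sup_{\mathcal U_K(\rho)}P(\hat S_1\ne S_1)\le e^{-\sqrt n/8}.$$

*(ii) If $0<\rho\le cr_n$, every selector satisfies*

$$\sup_{\mathcal U_K(\rho)}P(\hat S_1\ne S_1)\ge\frac12-\frac{3}{2n},$$

*even if the errors are known to be standard normal.*

Thus $\rho\ge Cr_n$ is the sharp counterpart, on $\mathcal U_K$, of HWM's signal condition. Unknown and heavy-tailed errors do not change its order.

## 5. Concluding remarks

Under (C1) and independence of the errors from the covariates, tail behavior decides whether model pursuit is possible without smoothness. In particular, HWM's tail condition makes their smoothness condition unnecessary for the existence of a consistent selector.

Theorem 1 is a statement about fixed models. Theorem 3 shows that uniform guarantees without smoothness are logarithmic. When smoothness is known, spline methods detect polynomially small signals, and we do not propose our selectors as practical replacements for them. We report no numerical study.

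The proofs use the independence of $\varepsilon$ and $X$ in an essential way. Heteroscedastic errors and growing $p$ are not covered.

## Appendix

Write $\Delta_\delta f(u)=f(u-\delta)+f(u+\delta)-2f(u)$. "Affine" always means affine almost everywhere. Total variation distance, with values in $[0,1]$, is denoted by TV.

The quantity $D(\mathbb P_n,P)$ is the norm of a centered average of independent Hilbert space variables, each of norm at most one before centering. Its mean is at most $n^{-1/2}$, and changing one observation changes it by at most $2/n$. The bounded differences inequality therefore gives, for every $P$ and $n\ge16$,

$$P\{D(\mathbb P_n,P)>\lambda_n\}\le e^{-\sqrt n/8}.\tag{6}$$

### Proof of Theorem 1

(i) By the Vapnik–Chervonenkis inequality for rectangles and the Borel–Cantelli lemma, almost surely

$$\xi_n:=\sup_{A,\ t\ge-\infty}\big|(\mathbb P_n-P)(X\in A,\ Y>t)\big|=O\big(\sqrt{\log n/n}\big)=o(\lambda_n),$$

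where $A$ ranges over boxes. Replacing one factor of the product measure at a time gives $\sup|\pi_n-\pi|\le2\xi_n$.

Let $k_0$ be the smallest level of the design. There are finitely many boxes of level at most $k_0$. Each good one is eventually accepted. Each other one violates (2) at a fixed cube by a fixed amount, and is eventually rejected. Hence eventually $\hat k=k_0$, and the accepted boxes of this level are exactly the good ones.

If $j\in S_1$, Lemma 1 below shows that all inequalities (3) hold as soon as $2(1+k_0^4)\xi_n\le\lambda_n$.

If $j\notin S_1$, then $f_j$ is not affine on some window of level $k_0$, since consecutive windows overlap in an interval. Take a good $j$-box with this side. By Lemma 1, (7) fails for a fixed triple in it and a fixed $t$. Thus (3) eventually fails.

(ii) Move $EF(X)$ into the error. By convexity and dominated convergence, the true model $P$ then belongs to some $\mathcal M_k$. Let $k_0$ be the smallest such $k$. Lemma 2 gives

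$$D(P,\mathcal M_k)>0\quad(k<k_0),\qquad D(P,\mathcal M_{k_0,j})>0\quad(j\notin S_1).$$

Also $P\in\mathcal M_{k_0,j}$ for $j\in S_1$. By (6), almost surely $D(\mathbb P_n,P)\le\lambda_n$ for all large $n$. The triangle inequality now shows that eventually $\hat k=k_0$ and $\hat S_1=S_1$.

In both cases, $\hat S_1=S_1$ implies $\hat\theta_n=\tilde\theta_n$. ∎

**Lemma 1.** *Let $B$ be a good $j$-box of level $k$ with $j$th side $I$. If $f_j$ is affine on $I$, then*

$$k^{-4}\pi(A_0,A_0,t)\le\pi(A_-,A_+,t)\le k^4\pi(A_0,A_0,t)\tag{7}$$

*for every $j$-triple in $B$ and every $t$. Under (C2), the converse holds.*

**Proof of Lemma 1.** Let $\bar G(t)=P(\varepsilon+\varepsilon'>t)$, where $\varepsilon'$ is an independent copy of $\varepsilon$. Put

$$\pi^0(A,A',t)=\int_A\int_{A'}\bar G\{t-F(x)-F(x')\}\,dx'\,dx.$$

For cubes in $B$ we have $k^{-2}\pi^0\le\pi\le k^2\pi^0$. If $f_j$ is affine on $I$, a change of variables gives $\pi^0(A_-,A_+,t)=\pi^0(A_0,A_0,t)$. This proves (7).

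Conversely, (7) implies the same inequalities for $\pi^0$, with $k^8$ in place of $k^4$. Fix a dyadic rational $\delta>0$. A finite measurable function is approximately continuous almost everywhere. So for almost every $x$ with $x\pm\delta e_j\in B$, the function $F$ is approximately continuous at $x$ and at $x\pm\delta e_j$.

Sufficiently small dyadic cubes of equal size containing these three points form a $j$-triple in $B$. The functions $\pi^0(A_-,A_+,\cdot)/|A_0|^2$ and $\pi^0(A_0,A_0,\cdot)/|A_0|^2$ are survival functions. As the cubes shrink, the corresponding laws converge weakly to those of

$$\varepsilon+\varepsilon'+F(x-\delta e_j)+F(x+\delta e_j)\qquad\text{and}\qquad\varepsilon+\varepsilon'+2F(x).$$

With $v=\Delta_\delta f_j(x_j)$, it follows that

$$k^{-8}\bar G(t)\le\bar G(t-v)\le k^8\bar G(t)$$

for all but countably many $t$. Multiply by $se^{st}$, where $s>0$, and integrate. By (C2), $\int se^{st}\bar G(t)\,dt=(Ee^{s\varepsilon})^2$ is finite and positive. Hence $k^{-8}\le e^{sv}\le k^8$ for every $s>0$, which forces $v=0$. Lemma 3 completes the proof. ∎

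**Lemma 2.** *Let $P$ be a model satisfying (C3) and $EF(X)=0$. Suppose that $P_m\in\mathcal M_k$ and $D(P_m,P)\to0$. Then $P\in\mathcal M_k$. If all $P_m$ belong to $\mathcal M_{k,j}$, so does $P$.*

**Proof of Lemma 2.** For dyadic boxes $A$ and complex $w$, let

$$M(A,w)=E\big[e^{wF(X)}1\{X\in A\}\big],$$

and define $M_m$ in the same way from $P_m$ and its regression function $F_m$. For every $R$, the ratio $e^{R|t|}/\Psi(t/k)$ is bounded in $t$. Thus all these functions are entire, and the $M_m(A,\cdot)$ are locally uniformly bounded.

By Montel's theorem and diagonalization, pass to a subsequence along which

- $M_m(A,\cdot)\to M^*(A,\cdot)$ locally uniformly for every $A$;
- $\phi_{P_m}(A,s)\to\phi_P(A,s)$ for every $A$ and almost every $s$;
- the finite collection of good boxes of level $k$ does not depend on $m$.

Independence of the error gives

$$\phi_{P_m}(A,s)M_m(\Omega,\mathrm is)=\phi_{P_m}(\Omega,s)M_m(A,\mathrm is).$$

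It also gives $\phi_P(A,s)=M(A,\mathrm is)Ee^{\mathrm is\varepsilon}$, and the last factor is nonzero near $s=0$. Pass to the limit, cancel this factor, and apply the identity theorem. We obtain

$$M(A,w)M^*(\Omega,w)=M(\Omega,w)M^*(A,w)\qquad(w\in\mathbb C).\tag{8}$$

Both $M(\Omega,\cdot)$ and $M^*(\Omega,\cdot)$ have value 1 and derivative 0 at the origin. Comparing values and derivatives in (8) yields

$$P_m(X\in A)\to P(X\in A),\qquad E_m[F_m(X)1\{X\in A\}]\to E[F(X)1\{X\in A\}].$$

The first limit shows that the common good boxes are good for $P$. Together with Jensen's inequality under $P_m$, the two limits give

$$\sum_AP(X\in A)\,\Psi\big(E[F(X)\mid X\in A]/k\big)\le2,$$

where the sum is over the dyadic cubes of any fixed size that have positive probability. Martingale convergence and Fatou's lemma give $E\Psi(F(X)/k)\le2$. Therefore $P\in\mathcal M_k$.

Now suppose $P_m\in\mathcal M_{k,j}$, and let $B$ be one of the common good $j$-boxes. For real $w$ and a $j$-triple in $B$, the change of variables used in Lemma 1 gives

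$$k^{-4}M_m(A_0,w)^2\le M_m(A_-,w)M_m(A_+,w)\le k^4M_m(A_0,w)^2.$$

These inequalities pass to $M^*$. By Jensen's inequality, $M^*(\Omega,w)\ge1$ and $M(\Omega,w)\ge1$. Thus (8) makes $M(\cdot,w)$ a positive multiple of $M^*(\cdot,w)$, and the inequalities hold for $M$ as well.

Replacing the design density by 1 changes $k^4$ to $k^8$. The function $e^{wF}$ is Lebesgue integrable on $B$. Shrinking the cubes and using Lebesgue's differentiation theorem gives

$$k^{-8}\le\exp\{w\Delta_\delta f_j(x_j)\}\le k^8$$

for every dyadic rational $\delta>0$, every integer $w$, and almost every $x$ with $x\pm\delta e_j\in B$. Hence these second differences vanish. By Lemma 3, $f_j$ is affine on every window of level $k$, and so on $[0,1]$. ∎

**Lemma 3.** *Let $f$ be a finite Borel function on a bounded interval $I$. Suppose that for each dyadic rational $\delta>0$, $\Delta_\delta f(u)=0$ for almost every $u$ with $u\pm\delta\in I$. Then $f$ is affine on $I$.*

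**Proof of Lemma 3.** Translation is continuous in measure, so the hypothesis holds for every $\delta>0$. By Fubini's theorem, for almost every $u$ it holds for almost every admissible $\delta$.

Given $h>0$, choose $N$ so that $\{|f|>N\}$ has measure less than $h$. For almost every $u$ at distance more than $h$ from the ends of $I$, there is then a $\delta\in(0,h)$ with $\Delta_\delta f(u)=0$ and $|f(u\pm\delta)|\le N$. Thus $|f(u)|\le N$, and $f$ is locally integrable in the interior of $I$.

For a smooth $\psi$ with compact support in that interior,

$$\int f\psi''=\lim_{\delta\to0}\delta^{-2}\int f\,\Delta_\delta\psi=\lim_{\delta\to0}\delta^{-2}\int\psi\,\Delta_\delta f=0.$$

So $f''=0$ as a distribution, and $f$ is affine. ∎

### Proof of Theorem 2

It suffices to take $p=2$, since further covariates can be independent and uniform with zero components. Put $a=1$ for (i) and $a=2$ for (ii). Suppose a selector is consistent on the class in question.

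We construct models $P_l$ with standard normal errors, $f_1=0$, continuous $f_2=g_l$, and a continuous positive design density $\eta_l$ under which $X_2$ is uniform. We also construct increasing integers $n_l$. Start with $g_0=0$, $\eta_0=1$ and $n_0=1$.

*Inductive step.* Let $\tau_l=2^{-l}/(30n_{l-1})$, and let $h_l$ be the density proportional to $\exp(-|z/\tau_l|^a)$. Let $Q_l$ be the model with design density $\eta_{l-1}$ and

$$Y=g_{l-1}(X_2)+Z+\varepsilon,\qquad Z=\tau_l^3X_1^2+V,$$

where $V\sim h_l$, $\varepsilon\sim N(0,1)$ and $X$ are independent. Its error is $V+\varepsilon$, and its components are continuous. It belongs to the class in question; for $a=1$, the density bounds follow from (10) at the earlier steps. Its first component is nonlinear. We can therefore choose $n_l>\max(n_{l-1},20)$ with $Q_l^{n_l}(1\in\hat S_1)\le1/20$.

Lemma 4 below provides a random continuous function $\zeta$ such that

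$$E\,P_\zeta^{n_l}(1\in\hat S_1)\le\frac1{10},\qquad
E\int_0^1e^{|\zeta/(2\tau_l)|^a}=Ee^{|Z/(2\tau_l)|^a}\le e^{1/2}2^{1/a}<4.$$

Here we used $|Z/(2\tau_l)|^a\le(1+|V/\tau_l|^a)/2$. By Markov's inequality, some realization $\zeta_l$ satisfies both

$$P_{\zeta_l}^{n_l}(1\in\hat S_1)\le\frac14\qquad\text{and}\qquad\int_0^1e^{|\zeta_l/(2\tau_l)|^a}\le8.\tag{9}$$

Set $P_l=P_{\zeta_l}$. Then $g_l=g_{l-1}+\zeta_l$ and

$$\eta_l(x)=\eta_{l-1}(x)\,\frac{h_l(\zeta_l(x_2)-\tau_l^3x_1^2)}{\int_0^1h_l(\zeta_l(x_2)-\tau_l^3u^2)\,\eta_{l-1}(u,x_2)\,du}.$$

The denominator is an average of values of the numerator. Bounding the oscillation of $\log h_l$ gives

$$\left|\log\frac{\eta_l(x)}{\eta_{l-1}(x)}\right|\le d_l(x_2):=
\begin{cases}\tau_l,&a=1,\\ \tau_l(1+2|\zeta_l(x_2)|),&a=2.\end{cases}\tag{10}$$

*The limit.* By (9) and Jensen's inequality, $\int|\zeta_l|\le5\tau_l$, and hence $\int d_l\le2\tau_l$. Comparing first the designs and then the normal means gives

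$$\mathrm{TV}(P_l,P_{l-1})\le\int d_l+\int|\zeta_l|\le7\tau_l.$$

The series $g=\sum_l\zeta_l$ converges absolutely almost everywhere. With $\tau=\sum_l\tau_l\le1/30$, convexity and (9) give $\int\exp(|g/(2\tau)|^a)\le8$.

For almost every $x_2$, (10) shows that $\log\eta_l(\cdot,x_2)$ converges uniformly. So $\eta_l$ converges almost everywhere to a positive density $\eta$ with uniform second marginal. If $a=1$, the convergence is uniform on the square. In that case $\eta$ is continuous, and $\eta$ and all the $\eta_l$ lie in $[e^{-\tau},e^\tau]\subset[1/2,2]$.

Let $P_\infty$ have design density $\eta$, components $0$ and $g$, and standard normal errors. It belongs to the class in question, and $1\in S_1$. By Scheffé's lemma, $P_l\to P_\infty$ in total variation. Consequently

$$\mathrm{TV}(P_l^{n_l},P_\infty^{n_l})\le7n_l\sum_{m>l}\tau_m<\frac14.$$

With (9), this gives $P_\infty^{n_l}(1\in\hat S_1)\le1/2$ for every $l$, contradicting consistency. ∎

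**Lemma 4.** *Let $X_2$ be uniform, and let $(X_1,Z)$ have conditional density $q(x_1,z\mid x_2)$. Suppose that $m(z\mid x_2)=\int q(x_1,z\mid x_2)\,dx_1$ is finite and positive for $z$ in a fixed interval, and zero elsewhere. For an additive function $g$, let $Q$ be the law of $(X,g(X)+Z+\varepsilon)$, where $\varepsilon$ is an independent standard normal variable.*

*For a function $\zeta$ with values in that interval, let $P_\zeta$ be the model with standard normal errors, regression function $g(x)+\zeta(x_2)$, and design density*

$$q(x_1,\zeta(x_2)\mid x_2)\big/m(\zeta(x_2)\mid x_2).$$

*For every $n$ there is a random $\zeta$ such that each $\zeta(u)$ has density $m(\cdot\mid u)$ and $\mathrm{TV}(EP_\zeta^n,Q^n)\le1/n$. If $m$ is continuous and positive on $\mathbb R\times[0,1]$, then $\zeta$ is continuous.*

**Proof of Lemma 4.** Let $W$ be a Brownian motion, $\Phi$ the standard normal distribution function, and $N=n^3$. Let $\zeta(u)$ be the quantile of $m(\cdot\mid u)$ at level

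$$\Phi\big(\sqrt N\{W(u+1/N)-W(u)\}\big).$$

This has the required marginal laws. Under the last hypothesis, the conditional distribution function is jointly continuous and strictly increasing, so $\zeta$ is continuous.

Under every $P_\zeta$, the variable $X_2$ is uniform. Under the mixture, the observed second coordinates are therefore independent of $\zeta$. They are pairwise more than $1/N$ apart except with probability at most $n^2/N=1/n$.

Given such coordinates, the values $\zeta(X_2^{(i)})$ are independent with densities $m(\cdot\mid X_2^{(i)})$. Given these values too, the first coordinates and the responses are generated exactly as under $Q$ given $(X_2,Z)$. The two sample laws thus agree outside the exceptional event. ∎

### Proof of Theorem 3

(i) It suffices to take $\rho=Cr_n$. For large $n$, $\rho^{-1}\log(1/\rho)\le C^{-1}\log n$. Choose $C=40C_1$, with $C_1$ from Lemma 5 below. For $P\in\mathcal U_K(\rho)$ and $j\notin S_1$, that lemma gives

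$$D(P,\mathcal U_{K,j})\ge n^{-1/5-1/40}>2\lambda_n$$

for large $n$. For $j\in S_1$ we have $P\in\mathcal U_{K,j}$. The selector is therefore correct whenever $D(\mathbb P_n,P)\le\lambda_n$, and (6) applies.

(ii) Again take $p=2$. Let $r=\lceil5/r_n\rceil$, so that $r!\ge n^4$ for large $n$. Choose $c$ so that $\rho\le cr_n$ implies $\rho\le1/(256r)$. Take $h_0,h_1$ from Lemma 6 below. Apply Lemma 4 to two laws, both with $X$ uniform on the square:

- Under $Q_0$, $g(x)=1\{x_2\ge1/2\}$. Given $X$, the variable $Z$ has density $h_0$ if $X_1<1/2$, and $h_1$ otherwise.
- Under $Q_1$, $g(x)=\rho1\{x_1\ge1/2\}+1\{x_2\ge1/2\}$, and $Z\sim h_0$ is independent of $X$.

All resulting models $P_\zeta$ have design densities in $[2/3,4/3]$, standard normal errors, and $|F|\le2$. Use the first three quarters of $[0,1]$ in (5). Since $|\zeta|\le1/8$, the second component has a $1/2$-bend. The first component is zero in the first family and has a $\rho$-bend in the second. Thus both families lie in $\mathcal U_K(\rho)$ for large $n$, and their sets $S_1$ differ.

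Let $\varphi$ be the standard normal density. Suppose two laws $\nu,\nu'$ on $[-1,1]$ have the same first $r$ moments. The Hermite expansion $\varphi(y-z)=\varphi(y)\sum_dz^d\mathrm{He}_d(y)/d!$ and the Cauchy–Schwarz inequality give

$$\mathrm{TV}(\nu*\varphi,\nu'*\varphi)\le\frac12\Big(\sum_{d>r}\frac4{d!}\Big)^{1/2}\le(r!)^{-1/2}.$$

By Lemma 6, this applies conditionally on $X$ and gives $\mathrm{TV}(Q_0,Q_1)\le n^{-2}$. The two mixtures of sample laws are consequently within $3/n$ in total variation. The two average error probabilities of any selector sum to at least $1-3/n$. ∎

The remaining lemmas use three standard facts about the Legendre polynomials $L_d$:

$$\sup_{[-1,1]}|L_d|=1,\qquad\frac12\int_{-1}^1L_d^2=\frac1{2d+1},\qquad|L_d(t)|\le(2|t|+1)^d\quad(t\in\mathbb C).\tag{11}$$

The last follows from Laplace's integral formula.

**Lemma 5.** *Let $P\in\mathcal U_K$ and $P'\in\mathcal U_{K,j}$. Suppose the $j$th component of $P$ has a $\rho$-bend on intervals of length $\ell$, where $0<\rho\le1/2$. Then, for some $C_1=C_1(K,p)$,*

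$$D(P,P')\ge\ell^2\exp\{-C_1\rho^{-1}\log(1/\rho)\}.$$

**Proof of Lemma 5.** Changing the sign of $Y$ if necessary, assume (5) holds for $f_j$. For $v\in\{-,0,+\}$, let $A_v=\{x:x_j\in J_v\}$ and

$$N_v(w)=\ell^{-1}E_P\big[e^{wF(X)}1\{X\in A_v\}\big].$$

Define $\tilde N_v$ in the same way under $P'$, and put

$$H=N_-N_+\tilde N_0^2-\tilde N_-\tilde N_+N_0^2.$$

Then $H$ is the Laplace transform of a signed measure on $[-4K,4K]$ whose total variation norm is at most $2K^4$.

*A lower bound on the real axis.* For $z>0$, the density bounds, additivity and (5) give

$$N_-(z)N_+(z)\ge K^{-4}e^{z\rho}N_0(z)^2,\qquad\tilde N_-(z)\tilde N_+(z)\le K^4\tilde N_0(z)^2.$$

Both $N_0(z)$ and $\tilde N_0(z)$ are at least $K^{-1}e^{-Kz}$. Fix $z=\rho^{-1}\log(2K^8)$. Then

$$H(z)\ge K^4N_0(z)^2\tilde N_0(z)^2\ge e^{-4Kz}.\tag{12}$$

*An upper bound on the imaginary axis.* We have $N_v(\mathrm is)E_Pe^{\mathrm is\varepsilon}=\phi_P(A_v,s)/\ell$, which has modulus at most $K$. The same holds under $P'$. Multiply $H(\mathrm is)$ by the squares of the two error characteristic functions and telescope the products. For $|s|\le1/K$ this gives

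$$|H(\mathrm is)|\le32K^3\ell^{-1}\sum_v|\phi_P(A_v,s)-\phi_{P'}(A_v,s)|.$$

Each $A_v$ has weight $2^{-p}\ell^2$ in $D^2$. Writing $\|h\|^2=\frac12\int_{-1}^1|h(t)|^2dt$, we obtain

$$\|H(\mathrm i\,\cdot/K)\|\le C_2\ell^{-2}D(P,P'),\qquad C_2=C_2(K,p).\tag{13}$$

*Extrapolation.* Let $T$ be the Taylor polynomial of $H$ at zero of degree $r-1$. The integral form of the remainder gives

$$|H(w)-T(w)|\le2K^4e^{4K|\mathrm{Re}\,w|}(4eK|w|/r)^r.$$

Expand $T(\mathrm it/K)$ in Legendre polynomials and evaluate at $t=-\mathrm iKz$. By (11) and the Cauchy–Schwarz inequality,

$$|T(z)|\le r(3Kz)^r\|T(\mathrm i\,\cdot/K)\|.$$

Combining these bounds with (12) and (13),

$$e^{-4Kz}\le C_2r(3Kz)^r\ell^{-2}D(P,P')+2K^4(r+e^{4Kz})(12eKz/r)^r.$$

Take $r=\lceil12e^3Kz\rceil$. The last term is at most $4K^4e^{-r}$, which is less than $e^{-4Kz}/2$. Hence

$$D(P,P')\ge\frac{\ell^2e^{-4Kz}}{2C_2r(3Kz)^r}.$$

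Since $r$ and $z$ are both of order $1/\rho$, this proves the lemma. ∎

**Lemma 6.** *Let $r\ge1$ be an integer and $0<\rho\le1/(256r)$. There are positive densities $h_0,h_1$ on $[-1/8,1/8]$ with $h_0/2\le h_1\le3h_0/2$ such that*

$$\int T(z+\rho)h_0(z)\,dz=\int T(z)h_1(z)\,dz$$

*for every polynomial $T$ of degree at most $r$.*

**Proof of Lemma 6.** Put $b=1/8$ and $\beta=64r$, so that $\beta\rho\le1/4$. Let $h_0(z)=\kappa e^{-\beta|z|}1\{|z|\le b\}$, with $\kappa$ the normalizing constant. On real polynomials of degree at most $r$, define

$$\Lambda(T)=\int T(z)\{h_0(z-\rho)-h_0(z)\}\,dz.$$

On $[-b+\rho,b]$, the difference in braces has modulus at most $(e^{\beta\rho}-1)h_0(z)$. Elsewhere it is supported on two intervals of length $\rho$ inside $[-2b,2b]$, where its modulus is at most $\kappa e^{-\beta(b-\rho)}$.

Expanding $T$ in Legendre polynomials on $[-b/2,b/2]$ and using (11), we have

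$$\sup_{|z|\le2b}|T(z)|\le\frac{(r+1)^29^r}{b}\int_{-b/2}^{b/2}|T|\le\frac{36^re^{\beta b/2}}{\kappa b}\int|T|h_0.$$

Since $36^re^{-\beta b/2}=(36e^{-4})^r\le1$, it follows that

$$|\Lambda(T)|\le\big(e^{1/4}-1+16\rho e^{1/4}\big)\int|T|h_0\le\frac12\int|T|h_0.$$

By the Hahn–Banach theorem, $\Lambda$ extends to $L_1(h_0)$ with norm at most $1/2$. Thus $\Lambda(T)=\int T\omega h_0$ for a Borel function $\omega$ with $|\omega|\le1/2$. Set $h_1=(1+\omega)h_0$. This gives the moment identities, and $\Lambda(1)=0$ shows that $h_1$ is a density. ∎
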